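# ACYCLICITY IN PLACE OF A THIRD EXPERT: EDGE THRESHOLDS FOR CALIBRATING CAUSAL ENSEMBLES UNDER SHARED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayes voting over causal graphs needs the competences of the experts. The existing guarantee for estimating them asks for many voting profiles and at least three independent experts. We study how far the acyclicity of the true graph can replace these requirements. A fixed number of experts vote once on each node pair of an unknown DAG with $d$ nodes and $s$ edges. Votes on different pairs are independent and follow a shared, label-neutral noise law, and one designated expert orients edges better than chance.

If $s\gg d^{17/12}(\log d)^{1/3}$, the Bayes-optimal orientation rule can be learned on every DAG, under arbitrary dependence among the experts. For two independent non-singular experts and edge density at most $1/2$, both competence matrices can be recovered. We prove a matching worst-case lower bound, including the logarithmic factor. Polynomial time suffices when $s\gg d^{29/20}$, and we prove a matching lower bound for low-degree tests.

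## 1 INTRODUCTION

An ensemble of causal discovery algorithms must decide whom to trust without seeing the true graph. Vo et al. (2026) formalize this as Bayes voting on the three states of a node pair: $u\to v$, $u\leftarrow v$, and no edge. They estimate competences, up to label permutation, from a growing number of i.i.d. voting profiles of five independent informative experts. For non-singular competence matrices they note that three experts are necessary and sufficient (Liu et al., 2023).

These counts treat each pair in isolation. However, the true states of different pairs are linked, because together they form an acyclic graph. An expert that often reverses arrows should agree less with some hidden ordering of the nodes. This raises a quantitative question: how many edges must a DAG have before its acyclicity is certain to reveal the better expert?

**Contributions.** We answer this question when the noise is shared by all pairs and independent across them. Put
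$$s_*=d^{17/12}(\log d)^{1/3},\qquad s_c=d^{29/20}.$$

- One voting profile suffices to learn the optimal orientation rule when $s\gg s_*$, and in polynomial time when $s\gg s_c$. The experts may be dependent (Theorem 1). Two independent non-singular experts can then be fully calibrated, provided at most half of the pairs are edges (Corollary 1).
- For any $s_0=o(s_*)$, we construct random DAGs with at least $s_0$ edges on which a strong expert cannot be told from a weak one (Theorem 2). The closest earlier lower bounds, for planted rankings, correspond to $d^{5/4}$ edges (Appendix A).
- The same construction defeats low-degree tests for any $s_0=o(s_c)$ (Theorem 3).

## 2 PRELIMINARIES

**Notation.** The true DAG $\mathbf G$ has node set $[d]$, with $d\ge4$, and $s\ge1$ edges. Its signed adjacency matrix has $A_{uv}=1=-A_{vu}$ if $u\to v$, and zeros elsewhere. The number $n$ of experts is fixed. Limits are taken as $d\to\infty$, and $a\gg b$ means $a/b\to\infty$. The letter $K$ denotes positive constants that may change between occurrences. In upper bounds they depend only on $n$ and the constant $\gamma$ below. In lower bounds they may depend on the fixed vote laws.

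**Voting Profiles.** The votes on $(u,v)$ form a vector $X_{uv}=-X_{vu}\in\mathcal X=\{-1,0,1\}^n$, where $1$ is a vote for $u\to v$. We observe a single profile $X=(X_{uv})_{u<v}$. The experts' graphs need not be acyclic.

**Assumption 1 (Shared, Label-Neutral Noise).** *Given $\mathbf G$, the vectors $X_{uv}$, $u<v$, are independent. The law of $X_{uv}$ is $\nu_+$, $\nu_-$ or $\nu_0$ according as $A_{uv}$ is $1$, $-1$ or $0$. These unknown laws satisfy $\nu_-(x)=\nu_+(-x)$ and $\nu_0(x)=\nu_0(-x)$.*

The symmetry says that the experts ignore the numbering of the nodes. The coordinates of $X_{uv}$ may be arbitrarily dependent. Define
$$\Delta=\tfrac12(\nu_+-\nu_-),\qquad \delta_i=\sum_x x_i\Delta(x).$$
Thus $\delta_i$ is the probability that expert $i$ draws a true edge correctly, minus the probability that it reverses the edge.

**Assumption 2 (Anchor).** *$\delta_1\ge\gamma$ for a known constant $\gamma>0$.*

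Some anchor is needed, since reversing $\mathbf G$ and exchanging $\nu_+$ with $\nu_-$ preserves the law of $X$.

**Orientation Rules.** A rule is an odd function $g:\mathcal X\to[-1,1]$. On votes $x$ it chooses $u\to v$ with probability $(1+g(x))/2$, and $u\leftarrow v$ otherwise. Its error on a fresh vote about a true edge is $(1-\langle g,\Delta\rangle)/2$. The Bayes rule is therefore $\operatorname{sign}\Delta$, and the regret of $g$ is
$$\operatorname{Reg}(g)=\tfrac12\sum_x\big(|\Delta(x)|-g(x)\Delta(x)\big).\tag{1}$$
For independent experts, $\operatorname{sign}\Delta$ is the Bayes vote of Vo et al. (2026) between two equally likely orientations.

## 3 ESTIMATING COMPETENCIES FROM ACYCLICITY

We estimate $\psi=\Delta/\delta_1$. By (1), every odd estimate $\hat\psi$ satisfies $\operatorname{Reg}(\operatorname{sign}\hat\psi)\le\|\hat\psi-\psi\|_1$.

**Theorem 1 (Learning the Bayes Rule).** *Under Assumptions 1 and 2, there are odd estimators, which do not use $s$, with the following guarantees for every DAG.*

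*(i) One estimator satisfies $\mathbb E\|\hat\psi-\psi\|_1\le K(s_*/s+d^{-1/2})$.*

*(ii) A second runs in time $O(d^4)$ and satisfies $\mathbb E\|\hat\psi-\psi\|_1\le K(s_c/s+d^{-1/2})$.*

*(iii) A third satisfies $\mathbb E\|\hat\psi-\psi\|_1\le K\sqrt{\tilde s\,d\log d}/s$, where $\tilde s$ is the expected number of pairs with $X_{uv}\ne0$.*

The estimators are defined in Appendix B and analyzed in Appendix C.1. Part (iii) covers sparse experts: when $\tilde s=O(s)$, it needs only $s\gg d\log d$.

The exponents come from a dichotomy. Measure edge lengths in a topological order and fix a window $w$. If most edges are longer than $w$, in-degrees and out-degrees are unbalanced, and this is visible once $sw\gg d^{9/4}$. If most are shorter, a search over orderings succeeds once $s\gg d\sqrt{w\log d}$, and a count of signed four-cycles succeeds once $s^4\gg d^5w$. Balancing the first condition against the other two gives $s_*$ and $s_c$.

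**Corollary 1 (Two Experts).** *Under Assumptions 1 and 2, let $n=2$. Suppose the experts are independent given the true state, with fixed non-singular competence matrices $T_1,T_2$. If $s_*\ll s\le\frac12\binom d2$, both matrices can be consistently estimated from one profile. If also $s\gg s_c$, this is possible in polynomial time.*

The proof is in Appendix C.2. No permutation ambiguity remains, and diagonal dominance is not required.

## 4 LIMITS OF ACYCLICITY

**Definition 1 (Twins).** *Two vote laws $\nu,\nu'$ as in Assumption 1 are twins if $\nu_0=\nu_0'$ is positive everywhere and $\nu_++\nu_-=\nu'_++\nu'_-$.*

Given a random DAG and twins $\nu,\nu'$, let $P,P'$ be the two resulting laws of $X$.

**Theorem 2 (Statistical Lower Bound).** *Let $s_0=o(s_*)$. There is a random DAG, having at least $s_0$ edges with probability $1-o(1)$, such that $\operatorname{TV}(P,P')\to0$ for every fixed pair of twins.*

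A statistic has *degree at most $D$* if it is a sum of functions that each depend on the votes on at most $D$ pairs. This includes all polynomials of degree at most $D$.

**Theorem 3 (Low-Degree Lower Bound).** *Let $s_0=o(s_c)$. There is a random DAG, having at least $s_0$ edges with probability $1-o(1)$, such that for every fixed pair of twins,*
$$|\mathbb E_PF-\mathbb E_{P'}F|\le o(1)\Big(\sqrt{\operatorname{Var}_PF}+\sqrt{\operatorname{Var}_{P'}F}\Big)$$
*uniformly over statistics $F$ of degree at most $d^{1/50}$.*

The proofs are in Appendices C.3–C.5. The DAG has many hidden layers. Its edge density tapers smoothly toward the first and last layers, which keeps every node nearly balanced. The taper also makes the skeleton inhomogeneous, so we compare $P$ with a reference law that is itself a mixture. We handle this by removing nodes one at a time.

**A Strong and a Weak Expert.** Consider two independent experts with the following behavior on a true edge.

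| Expert | Correct | Reversed | Omitted |
|---|---|---|---|
| Strong | 0.85 | 0.05 | 0.10 |
| Weak | 0.55 | 0.35 | 0.10 |

On a non-edge, both draw each arrow with probability $0.05$. Both competence matrices are positive, non-singular and diagonally dominant. Bayes voting misorients $9\%$ of edges. Unweighted voting with random tie-breaking misorients $22.5\%$.

**Corollary 2.** *Let $s_0=o(s_*)$. Every procedure that learns an orientation rule from one profile has expected error at least $0.225-o(1)$, for some DAG with at least $s_0$ edges and one of the two orderings of these experts. Their competence matrices cannot be estimated consistently, uniformly over such DAGs and orderings.*

## 5 RESULTS AND DISCUSSION

**Key Takeaways.** **(F1)** In the setting of Corollary 1, two experts is the minimum. Keep each edge of a transitive tournament with probability $1/5$, and let a single expert have edge law $\nu_+$. Keeping edges with probability $2/5$ and using the edge law $(\nu_++\nu_0)/2$ gives exactly the same law of $X$.

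**(F2)** The gain is due to acyclicity. If any skeleton is oriented by fair coin flips, twins give identical laws of $X$, however many edges there are.

**(F3)** Below the order $s_*$, learned weights cannot improve on equal weights in the worst case of Corollary 2. Above it, they approach the Bayes error, even for dependent experts.

## 6 LIMITATIONS AND CONCLUSION

Under Assumptions 1 and 2 with $n\ge2$, we have determined the order of the edge count that guarantees learnability of the Bayes orientation rule.

Our model is not a generalization of that of Vo et al. (2026). They allow a different competence matrix for each pair and use repeated profiles. We use one profile, but share the noise law across pairs and assume independence between pairs.

The lower bounds concern worst-case DAGs and fixed positive false-positive rates. They do not cover three or more non-singular experts known to be independent. Theorem 3 is evidence of a computational gap, and does not exclude all polynomial-time algorithms. We do not claim that Theorem 1(iii) is optimal.

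# Appendix

## A RELATED WORK

### A.1 Competence Without Ground Truth

The competence model goes back to Dawid & Skene (1979). Hui & Walter (1980) identify two independent tests from two populations with different prevalences. Our upper bounds use the same principle, with populations that must be found inside an arbitrary unknown DAG. Jaffe et al. (2016) allow a structured form of dependence among experts. For noisy networks, Chang et al. (2022) estimate two unknown error rates from three replicates, and Le et al. (2017) exploit block structure.

### A.2 Hidden Rankings

Kunisky et al. (2024a) plant a ranking with uniform bias $q$ in a tournament and find the detection threshold $q\asymp d^{-3/4}$. This corresponds to $d^{5/4}$ planted edges. The ranked communities of Kunisky et al. (2024b), at constant observed density, do not hide a larger power of $d$. Our path probe adapts their degree-two statistic, and our scan is a banded form of their alignment objective. Our thresholds instead concern the worst case over all DAGs.

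### A.3 Proof Techniques

Lemma 1(a) is an elementary case of Matsaev's inequality (see Gohberg & Krein, 1970). The reduction of a divergence to one edge follows Brennan et al. (2020), and removing nodes is the idea of the cavity method (Mézard et al., 1987). Theorem 3 uses the recursion of Rush et al. (2022), which builds on Schramm & Wein (2022). We write it as a dual certificate, in the spirit of Sohn & Wein (2025) and Skeja et al. (2026).

## B ESTIMATION ALGORITHM

Let $Y$ be the matrix of the first expert's votes. For $x\in\mathcal X$ define the skew-symmetric matrices
$$U^x_{uv}=\tfrac12\big(\mathbf 1[X_{uv}=x]-\mathbf 1[X_{uv}=-x]\big),\qquad R^x=U^x-\psi(x)Y.$$
Then $\mathbb EY=\delta_1A$, $\mathbb EU^x=\Delta(x)A$ and $\mathbb ER^x=0$. All entries are bounded by $K$, and entries on different pairs are independent.

A *probe* is a linear functional of a matrix $U$ whose coefficients may depend on $Y$. For a permutation $\pi$ of $[d]$ and an integer $w\in[d]$, let $S_\pi(U)=\sum_{0<\pi_v-\pi_u\le w}U_{uv}$, and let $\hat\pi$ maximize $S_\pi(Y)$. With sums over distinct indices, define
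$$\Lambda_{\rm scan}(U)=\frac{S_{\hat\pi}(U)}{d\sqrt{w\log d}},\qquad \Lambda_{\rm path}(U)=d^{-3/2}\sum Y_{u_1u_2}U_{u_1u_3},$$
$$\Lambda_{\rm cyc}(U)=d^{-2}\sum Y_{u_1u_2}Y_{u_2u_3}Y_{u_3u_4}U_{u_4u_1}.$$

Given a list of probes, select the one with the largest $\Lambda(Y)$. Output $\hat\psi(x)=\Lambda(U^x)/\Lambda(Y)$, clipped to $[-1/\gamma,1/\gamma]$. If $\Lambda(Y)\le0$, output zero. The three parts of Theorem 1 use these lists:

- (i) the path probe and the scan with $w=\lceil d^{5/6}(\log d)^{-1/3}\rceil$;
- (ii) the path and cycle probes;
- (iii) the scan with $w=d$.

## C PROOFS

### C.1 Proof for Theorem 1

Let $B=|A|$ entrywise, $b=A\mathbf 1$ and $\tau=\operatorname{tr}A^4=\|A^2\|_F^2$. Let $C_4$ be the part of $\operatorname{tr}A^4$ coming from closed walks on four distinct nodes. Fix a topological order $\pi^*$. Call an edge $u\to v$ *short* if $\pi^*_v-\pi^*_u\le w$, and let $s_w$ be the number of short edges.

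**Lemma 1.** *Every DAG satisfies:*

*(a) $\operatorname{tr}B^4\le36\tau$.*

*(b) $C_4\ge\tau/2-72d^2$.*

*(c) If $s_w<s/2$, then $\|b\|^2\ge s^2w^2/(4d^3)$. Otherwise $\tau\ge s^4/(Kd^3w)$.*

*Proof.* (a) The matrix $A+B$ is twice the adjacency matrix of a DAG, so it is nilpotent. Since $A$ is skew-symmetric and $B$ is symmetric,
$$0=\operatorname{tr}(A+B)^4=\tau+\operatorname{tr}B^4+4\operatorname{tr}A^2B^2+2\operatorname{tr}ABAB.$$
Moreover $|\operatorname{tr}ABAB|\le\|AB\|_F^2=|\operatorname{tr}A^2B^2|\le\sqrt{\tau\operatorname{tr}B^4}$. Hence $\operatorname{tr}B^4\le6\sqrt{\tau\operatorname{tr}B^4}$.

(b) Walks that repeat a node contribute at most
$$2\|B\mathbf 1\|^2\le2d\sqrt{\operatorname{tr}B^4}\le12d\sqrt\tau\le\tau/2+72d^2.$$

(c) The total length of the edges is $-\sum_u\pi_u^*b_u\le d^{3/2}\|b\|$. It exceeds $sw/2$ when $s_w<s/2$, which gives the first claim.

For the second, cut the order after the even multiples of $w$, or alternatively after the odd multiples. A short edge crosses at most one of all these cuts. So one of the two partitions has at least $s/4$ edges inside its blocks. There are at most $3d/w$ blocks, each with at most $2w$ nodes. A block with $t$ edges has an eigenvalue at least $t/w$ in $B$. Counting only closed walks inside blocks and using convexity gives
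$$\operatorname{tr}B^4\ge\frac{(s/4)^4}{w^4(3d/w)^3}.$$
Now apply (a). ∎

Say that a probe has *level* $z\in\mathbb R$ if, with $\varepsilon=d^{-1/2}$,
$$\mathbb E\big(z-\Lambda(Y)\big)_++\sum_x\mathbb E|\Lambda(R^x)|\le K(1+\varepsilon z_+).\tag{2}$$

**Lemma 2.** *The three probes have levels*
$$z_{\rm scan}=\frac{\delta_1s_w}{d\sqrt{w\log d}},\qquad z_{\rm path}=\frac{\delta_1^2(\|b\|^2-2s)}{d^{3/2}},\qquad z_{\rm cyc}=\frac{\delta_1^4C_4}{d^2}.$$

*Proof.* **Scan.** Each $S_\pi$ has at most $dw$ independent terms. Hoeffding's inequality and a union bound over $d!$ orders give $\mathbb E\max_\pi|S_\pi(R^x)|\le Kd\sqrt{w\log d}$. Also $S_{\hat\pi}(Y)\ge S_{\pi^*}(Y)$, which has mean $\delta_1s_w$ and variance at most $dw$.

In the other two probes, each summand uses distinct pairs. Hence $\Lambda(Y)$ has the stated mean and $\Lambda(R^x)$ has mean zero. It remains to bound their variances. Split every factor into its mean and its centered part, and group terms by which factors are centered. Products of centered factors are uncorrelated unless they use the same pairs. So each group has variance at most $K$ times the sum of its squared coefficients.

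**Path.** Before normalization, the group with two centered factors contributes at most $Kd^3$. A single centered factor on $(u,v)$ has coefficient $O(|b_u|+1)$, contributing at most $K(d\|b\|^2+d^2)$. Since $\|b\|^2\le Kd^{3/2}z_++d^2$, the normalized variance is at most $K(1+\varepsilon z_+)$.

**Cycle.** Before normalization, there are three kinds of groups.

- If the centered factors cover all four nodes, the contribution is at most $Kd^4$.
- Two adjacent centered factors with outer endpoints $u,v$ have coefficient $O(|(A^2)_{uv}|+1)$. They contribute at most $K(d\tau+d^3)$.
- One centered factor on $(u,v)$ has coefficient $O(|(A^3)_{uv}|+d)$. Since $\|A^3\|_F^2\le\tau^{3/2}$, this contributes at most $K(\tau^{3/2}+d^4)$.

The total is at most $K(d^4+\tau^{3/2})$. Lemma 1(b) gives $\tau\le Kd^2(1+z_+)$, so the normalized variance is at most $K(1+\varepsilon^2z_+^2)$. ∎

*Proof of Theorem 1.* Suppose the largest level in a list is $z>0$. By (2) and Markov's inequality, the selected denominator is below $z/2$ with probability at most $K(1/z+\varepsilon)$. On that event, clipping bounds the error by $K$. Otherwise $|\hat\psi(x)-\psi(x)|\le2|\Lambda(R^x)|/z$ for the selected probe. Summing over the probes in the list,
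$$\mathbb E\|\hat\psi-\psi\|_1\le K(1/z+\varepsilon).\tag{3}$$

(i) Put $\theta=s/s_*$. We may assume that $\theta$ exceeds a large constant, since otherwise the claim is trivial. If $s_w\ge s/2$, then $z_{\rm scan}\ge\theta/K$. If not, Lemma 1(c) gives $z_{\rm path}\ge\gamma^2(\theta^2/4-K\theta)\ge\theta$.

(ii) Put $\theta=s/s_c$, again assumed large, and apply Lemma 1 with $w=\lceil d^{4/5}\rceil$. Either $z_{\rm cyc}\ge\gamma^4(\theta^4/K-72)\ge\theta$, or $z_{\rm path}\ge\gamma^2(\theta^2/4-2\theta)\ge\theta$.

(iii) We have $\tilde s\ge\gamma s$ and may assume $\tilde s\,d\log d\le s^2$. Thus $d\log d\le K\tilde s$. The entry variances of $Y$ and $R^x$ sum to at most $K\tilde s$. Bernstein's inequality and a union bound give $\mathbb E\max_\pi|S_\pi(R^x)|\le K\sqrt{\tilde s\,d\log d}$. Rescaling the only probe does not change the estimator. After rescaling, (2) and (3) hold with $\varepsilon=0$ and $z=\delta_1s/\sqrt{\tilde s\,d\log d}$. ∎

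### C.2 Proof for Corollary 1

Let $r_i$ and $f_i$ be the probabilities that expert $i$ draws an arrow on an edge and on a non-edge. The numbers $(\delta_i,r_i,f_i)$ determine $T_i$, and $\det T_i=\delta_i(r_i-f_i)\neq0$. By independence,
$$\sum_xx_2\psi(x)=\frac{\delta_2}{\delta_1},\qquad\sum_xx_1|x_2|\psi(x)=r_2,\qquad\sum_x|x_1|x_2\psi(x)=\frac{r_1\delta_2}{\delta_1}.$$
So Theorem 1 gives consistent estimates of $\delta_2/\delta_1$, $r_1$ and $r_2$.

Let $\rho=s/\binom d2$. The averages of $|x_i|$, $|x_1x_2|$ and $x_1x_2$ over all pairs are within $O_P(1/d)=o_P(\rho)$ of their means. These means are $m_i=\rho r_i+(1-\rho)f_i$, $m_{12}=\rho r_1r_2+(1-\rho)f_1f_2$, and $\rho\delta_1\delta_2$. They satisfy
$$\frac{m_{12}-m_1m_2}{(r_1-m_1)(r_2-m_2)}=\frac{\rho}{1-\rho},$$
where the denominator on the left is bounded away from zero. We thus estimate $\rho$ with vanishing relative error. This gives $f_1$, $f_2$ and $\delta_1\delta_2$. The product and ratio of $\delta_1,\delta_2$ determine both, since $\delta_1>0$. ∎

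### C.3 The Tapered Layered DAG

Let $\phi(t)=\sin^4(\pi t)$ on $[0,1]$ and $\phi=0$ elsewhere. This function is $C^2$ and satisfies $\phi(t)=\phi(1-t)$. Give the nodes independent uniform layers $\sigma_u\in[L]$. Whenever $\sigma_v=\sigma_u+1$, include $u\to v$ independently with probability $p\,\phi(\sigma_u/L)$. The graph is always acyclic.

**Parameters.** Set $p=\bar sL/d^2$ and $\lambda=dp^2/L^2=\bar s^2/d^3$, with the following choices.

| | $\eta$ | $\bar s$ | $L$ | $\lambda$ |
|---|---|---|---|---|
| Theorem 2 | $\max(4s_0/s_*,1/\log d)$ | $\eta s_*$ | $\lceil\sqrt\eta\,d^{1/6}(\log d)^{1/3}\rceil$ | $\eta^2d^{-1/6}(\log d)^{2/3}$ |
| Theorem 3 | $\max(4s_0/s_c,1/\log d)$ | $\eta s_c$ | $\lceil\sqrt\eta\,d^{1/5}\rceil$ | $\eta^2d^{-1/10}$ |

In both cases $\eta\to0$, and for large $d$,
$$p^2\le\lambda\le d^{-1/10},\qquad d\lambda^2/L^4\to0,\qquad L^2\lambda^4\to0.\tag{4}$$
For Theorem 2 we also have
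$$L=d^{1/6+o(1)},\qquad\lambda=d^{-1/6+o(1)},\qquad\lambda L=o(\log d).\tag{5}$$
The edge count has mean $(3/8+o(1))\bar s$ and variance $O(\bar s+\bar s^2/d)$. It is therefore at least $\bar s/4\ge s_0$ with probability $1-o(1)$.

**Likelihood.** For integers $i,j$ define
$$q_0(i,j)=p\,\phi\Big(\frac{i+j-1}{2L}\Big)\mathbf 1[|i-j|=1],\qquad q_1(i,j)=(j-i)\,q_0(i,j).$$
Both vanish unless $i,j\in[L]$. Let
$$\chi_0=\frac{\nu_++\nu_-}{2\nu_0}-1,\qquad\chi_1=\frac{\Delta}{\nu_0}.$$
Write $\mathbb E_0,\mathbb P_0$ for independent votes with law $\nu_0$. The function $\chi_0$ is even and $\chi_1$ is odd. Under $\mathbb E_0$ they are centered and orthogonal. Fix $\kappa\ge1$ bounding their second moments. Given $\sigma$, the votes are independent, with $\nu_0$-densities
$$\ell_{uv}=1+q_0(\sigma_u,\sigma_v)\chi_0+q_1(\sigma_u,\sigma_v)\chi_1\ \ge1-p\ \ge\tfrac12.\tag{6}$$
Let $Q$ be the law of $X$ obtained by deleting the $q_1$ term. Twins have the same $Q$, so it suffices to compare $P$ with $Q$.

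**Colored Graphs.** A colored graph $H$ is a set of pairs $u<v$, each with color $0$ or $1$. Edges of color $1$ are called *signed*. Let $q^H(\sigma)$ and $\chi^H(X)$ be the corresponding products over the edges, and put $\mu(H)=\mathbb Eq^H$. Write $e=e(H)$ and $v=v(H)$ for the numbers of edges and incident nodes. The *rank* of $H$ is the size of a spanning forest.

**Lemma 3.** *(a) $|\mu(H)|\le p^e(2/L)^{\operatorname{rank}H}$, also for multigraphs. If $H$ contains a triangle or has exactly one signed edge, then $\mu(H)=0$.*

*(b) If $H$ is a forest with a signed edge, then $|\mu(H)|\le Ke^2L^{-2}(2p/L)^e$.*

*Proof.* (a) We have $|q^H|\le p^e$, and $q^H=0$ unless every edge joins adjacent layers. That event has probability at most $(2/L)^{\operatorname{rank}H}$ and is impossible for a triangle. The reflection $\sigma\mapsto L+1-\sigma$ preserves $q_0$ and negates $q_1$, which handles a single signed edge.

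(b) Since $\mu$ factors over components, by (a) it suffices to treat a tree with at least two signed edges. Describe its layers by the layer $j$ of a root and increments $y\in\{\pm1\}^e$ along the edges. Then
$$\mu(H)=\pm\frac{p^e}{L^{e+1}}\sum_{j=1}^L\sum_y\Gamma_j(y)\prod_{a\text{ signed}}y_a.$$
Here $\Gamma_j$ is a product of $e$ values of $\phi$. Their arguments are affine in $y$, with coefficients at most $1/L$ in absolute value. Viewed as a function on $\mathbb R^e$, $\Gamma_j$ has second derivatives bounded by $Ke^2/L^2$. For two signed edges $a,a'$, the sum $\sum_{y_a,y_{a'}}y_ay_{a'}\Gamma_j$ is the integral of $\partial_a\partial_{a'}\Gamma_j$ over $[-1,1]^2$. Summing over the remaining variables gives the bound. ∎

For connected $H$, define
$$\alpha(H)=\begin{cases}0&\text{if }e=1,\\ e^2L^{-2}(2p/L)^e&\text{if $H$ is a tree with }e\ge2,\\ (2p/L)^3&\text{if $H$ is a triangle},\\ p^e(2/L)^{v-1}&\text{otherwise.}\end{cases}$$
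By Lemma 3, $|\mu(H)|\le K\alpha(H)$ whenever $H$ is connected and has a signed edge.

**Lemma 4.** *Under (4), $\sum_H(4\kappa)^ee^{2e}\alpha(H)^2\to0$, where $H$ ranges over connected colored graphs on $[d]$ with $1\le e\le d^{1/50}$.*

*Proof.* There are at most $d^v(e+1)^{2e}$ such graphs with given $v$ and $e$. Trees contribute at most $dL^{-4}\sum_{e\ge2}(Ke^4\lambda)^e$. Triangles contribute $O(\lambda^3)$. All other graphs have $e\ge v\ge4$, and
$$d^vp^{2e}(2/L)^{2v-2}\le L^2(4\lambda)^vp^{2(e-v)}\le L^2(4\lambda)^e.$$
They contribute at most $L^2\sum_{e\ge4}(Ke^4\lambda)^e$. For large $d$ we have $Ke^4\lambda\le1/2$ throughout the range. A sum starting at a fixed $e_0$ is therefore at most $\lambda^{e_0}\sum_e(Ke^4)^{e_0}2^{e_0-e}=O(\lambda^{e_0})$. The total is $O(d\lambda^2/L^4+\lambda^3+L^2\lambda^4)=o(1)$. ∎

### C.4 Proof for Theorem 2

By Pinsker's inequality and the triangle inequality, it suffices to show $\operatorname{KL}(P\|Q)\to0$.

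For $I\subseteq[d]$, let $\mathcal F_I$ be generated by the votes on all pairs that avoid $I$, except the pair $\{1,2\}$. For a function $g$ of $(\sigma_v)_{v\notin I}$, put
$$\Phi_I(g)=\mathbb E\big[\mathbb E[g\mid\mathcal F_I]^2\big].$$
Expectations refer to the joint law of the layers and votes under $P$.

**We first reduce to one pair.** The collection of sets $\{X_{uv},-X_{uv}\}$ has the same law under $P$ and $Q$. Given these sets, $Q$ picks an element of each independently and uniformly. Apply the chain rule to these choices. By convexity, each term can only increase if we condition on the full votes of all other pairs.

Given $\mathcal F_\varnothing$, the vector $X_{12}$ has density $1+\bar q_0\chi_0+\bar q_1\chi_1$, where $\bar q_c=\mathbb E[q_c(\sigma_1,\sigma_2)\mid\mathcal F_\varnothing]$. The enlarged term for this pair is the expected divergence of that density from its symmetrization $1+\bar q_0\chi_0\ge1/2$. The $\chi^2$-divergence between the two is at most $2\kappa\bar q_1^2$. All pairs are alike, so
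$$\operatorname{KL}(P\|Q)\le\kappa d^2\,\Phi_\varnothing\big(q_1(\sigma_1,\sigma_2)\big).\tag{7}$$

**We next remove one node.**

**Lemma 5.** *Assume (5), let $d$ be large, and let $u\notin I$. Then*
$$\Phi_I(g)\le2\sum_S\kappa^{e(S)}\,\Phi_{I\cup\{u\}}\big(\mathbb E_{\sigma_u}[g\,q^S]\big)+\exp(-d^{1/7})\,(\mathbb Eg^4)^{1/2}.$$
*Here $S$ ranges over colored stars at $u$, possibly empty, whose pairs avoid $I$ and differ from $\{1,2\}$.*

*Proof.* Write $\mathcal F'=\mathcal F_{I\cup\{u\}}$. Let $y$ denote a possible value of the votes on the admissible pairs at $u$. Its density given $\sigma$ is
$$\ell(\sigma,y)=\prod_v\ell_{uv}=\sum_Sq^S(\sigma)\chi^S(y).$$
For fixed $y$, set $Z(y)=\mathbb E[\ell(\sigma,y)\mid\mathcal F']$ and $N(y)=\mathbb E[g\,\ell(\sigma,y)\mid\mathcal F']$. Then $Z$ is the conditional density of these votes, and $\mathbb E[g\mid\mathcal F_I]=N/Z$ at their observed value.

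The event $Z\ge1/2$ contributes at most $2\,\mathbb E\,\mathbb E_0N^2$ to $\Phi_I(g)$. The functions $\chi^S$ are orthogonal under $\mathbb E_0$, and $\sigma_u$ is independent of $\mathcal F'$ and the other layers. This gives the sum in the statement.

By Jensen and Cauchy–Schwarz, the event $Z<1/2$ contributes at most $(\mathbb Eg^4)^{1/2}\,\mathbb P(Z<1/2)^{1/2}$. Let $\ell^{(j)}$ be $\ell(\sigma,y)$ with $\sigma_u$ set to $j$, and let $\bar\ell=L^{-1}\sum_j\ell^{(j)}$. Since $Z=\mathbb E[\bar\ell\mid\mathcal F']$, convexity gives
$$\mathbb P(Z<\tfrac12)\le\mathbb E\,\mathbb P_0(Z<\tfrac12)\le4\,\mathbb E\,\mathbb E_0(\tfrac34-Z)_+\le3\,\mathbb E_\sigma\mathbb P_0(\bar\ell<\tfrac34).$$

Except with probability $L\exp(-d/(3L))$, every layer has at most $2d/L$ nodes. Fix such layers. Under $\mathbb P_0$, each $\ell^{(j)}$ is nonnegative, has mean one, and depends only on the votes between $u$ and layers $j\pm1$. Its second moment is at most
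$$V=(1+2\kappa p^2)^{4d/L}\le\exp(8\kappa\lambda L)=d^{o(1)}.$$
The variables $\ell^{(j)}$ within one residue class modulo $3$ are independent. The average of $t$ independent nonnegative variables with mean one and second moments at most $V$ is below $3/4$ with probability at most $\exp(-t/(32V))$ (Maurer, 2003). Applying this to the three classes gives $\mathbb P(Z<1/2)\le\exp(-d^{1/6-o(1)})$. ∎

**We now iterate seven times.** A *state* is a pair $(I,H)$, where $H$ is a colored graph whose nodes include $I$. Let $W$ be the set of nodes of $H$ outside $I$, and let $g_{I,H}=\mathbb E_{\sigma_I}q^H$.

Start with $I=\varnothing$ and $H$ equal to the signed edge $\{1,2\}$. While $W\ne\varnothing$ and $|I|<7$, apply Lemma 5 with $u=\min W$. This produces the states $(I\cup\{u\},H\cup S)$.

Nodes $1$ and $2$ are removed first. In every state $H$ is connected. Once $I\ne\varnothing$, the subgraph induced on $I$ is connected and every edge meets $I$. Each state is reached at most once, since $H$ determines the successive stars.

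When $W=\varnothing$, the function $g_{I,H}$ is the constant $\mu(H)$. For the other final states we use $\Phi_I(g)\le\mathbb Eg^2$. Thus (7) gives
$$\operatorname{KL}(P\|Q)\le Kd^2\big(\Sigma_1+\Sigma_2+\exp(-d^{1/7})\,\Sigma_3\big),$$
where, summing over reached states,
$$\Sigma_1=\sum_{W=\varnothing}\kappa^e\mu(H)^2,\qquad\Sigma_2=\sum_{\substack{|I|=7\\W\ne\varnothing}}\kappa^e\,\mathbb Eg_{I,H}^2,\qquad\Sigma_3=\sum_{\substack{|I|<7\\W\ne\varnothing}}\kappa^e(\mathbb Eg_{I,H}^4)^{1/2}.$$

The graphs in $\Sigma_1$ are connected, have at most $21$ edges, and contain the signed edge $\{1,2\}$. By symmetry among pairs, $d^2\Sigma_1$ is at most $K$ times the sum in Lemma 4. Hence $d^2\Sigma_1\to0$.

For $W\neq\varnothing$ and $k\in\{2,4\}$, glue $k$ copies of $H$ along $W$. The result is connected and has $k|I|+|W|$ nodes. Lemma 3(a) therefore gives
$$\mathbb Eg_{I,H}^k\le p^{ke}(2/L)^{k|I|+|W|-1}.\tag{8}$$
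For $2\le t\le7$ and $0<\zeta\le1$, we also have
$$\sum_{|I|=t}(\kappa p^2)^e\zeta^{|W|}\le Kd^{t-2}p^{2t-2}\exp(Kdp^2\zeta).\tag{9}$$
Indeed, there are at most $d^{t-2}$ choices of $I$ and boundedly many colored graphs inside it, each with at least $t-1$ edges. Every outside node then contributes a factor at most $1+\zeta((1+2\kappa p^2)^t-1)$. For $t\le1$, the same count bounds the sum by $K\exp(Kdp^2\zeta)$.

Use (8) and (9) with $\zeta=2/L$, recalling that $dp^2=\lambda L^2$. By (5),
$$d^2\Sigma_2\le Kd^7p^{12}L^{-13}\exp(K\lambda L)=K\frac{d\lambda^6}{L}\exp(K\lambda L)=d^{-1/6+o(1)}.$$
With $\zeta=\sqrt{2/L}$ we obtain
$$\Sigma_3\le d^K\exp(K\lambda L^{3/2})\le\exp(d^{1/12+o(1)}).$$
Since $1/12<1/7$, all three contributions vanish. ∎

### C.5 Proof for Theorem 3

Let $F$ have degree at most $D=d^{1/50}$, and put $F_J=\mathbb E_0[F\chi^J]$. Then $F_J=0$ when $e(J)>D$. Let $\mu_0(J)=\mu(J)$ if $J$ has no signed edge, and $\mu_0(J)=0$ otherwise. Expanding the product of the densities (6) gives
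$$\mathbb E_PF=\sum_JF_J\,\mu(J),\qquad\mathbb E_QF=\sum_JF_J\,\mu_0(J).$$
Define $c(H)$ recursively by
$$\sum_{H\subseteq J}c(H)\,\mu(J\setminus H)=\mu_0(J)\quad\text{for all }J.\tag{10}$$
Then $c(\varnothing)=1$. Both $\mu$ and $\mu_0$ factor over components, so the unique solution $c$ does too. Inverting (10) gives, for $H\ne\varnothing$,
$$c(H)=\sum_{t\ge1}(-1)^t\sum_{(J_1,\dots,J_t)}\mu(J_1)\cdots\mu(J_t).$$
The inner sum is over ordered partitions of $H$ into nonempty parts in which $J_1$ has a signed edge. There are at most $e^e$ terms.

For connected $H$, each term is at most $K\alpha(H)$ in absolute value:

- For a single edge it vanishes, by Lemma 3(a).
- For a larger tree, apply Lemma 3(b) to $J_1$ and Lemma 3(a) to the other parts.
- For a triangle, the term with $t=1$ vanishes, and all other partitions consist of forests.
- Otherwise, the ranks of the parts sum to at least $v-1$.

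Hence $|c(H)|\le Ke^e\alpha(H)$.

Now put
$$h^H=\chi^H\Big/\prod_{uv\in H}\ell_{uv},\qquad h=\sum_{1\le e(H)\le D}c(H)\,h^H.$$
These are functions of $(\sigma,X)$. Cancelling the densities shows that $\mathbb E_P[Fh^H]=\sum_{J\supseteq H}F_J\,\mu(J\setminus H)$. By (10),
$$\mathbb E_P[Fh]=\mathbb E_QF-\mathbb E_PF.$$

Given $\sigma$, the factors of $h^H$ are independent and centered, with second moments at most $2\kappa$. Thus $\mathbb E_Ph=0$, and terms with different underlying sets of pairs are orthogonal. Apply Cauchy–Schwarz to the $2^e$ colorings of each set, and then factor over components:
$$\mathbb E_Ph^2\le\sum_{1\le e\le D}(4\kappa)^ec(H)^2\le\exp\Big(\sum_{\substack{H\text{ connected}\\1\le e\le D}}(4\kappa)^ec(H)^2\Big)-1.$$
This tends to zero by Lemma 4. Therefore $|\mathbb E_QF-\mathbb E_PF|\le o(1)\sqrt{\operatorname{Var}_PF}$. The same holds for $P'$ with the same $Q$, and the triangle inequality completes the proof. ∎

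### C.6 Proof for Corollary 2

Let $t(\pm1)=0.45$ and $t(0)=0.1$. For either ordering of the experts, $\{\delta_1,\delta_2\}=\{0.8,0.2\}$ and
$$\tfrac12(\nu_++\nu_-)(x)=t(x_1)t(x_2)+\delta_1\delta_2x_1x_2/4.$$
So the two orderings are twins. They have $\Delta(1,-1)=0.135$ and $\Delta(1,-1)=-0.135$, respectively. By (1), a rule $g$ has regret at least $0.135(1-g(1,-1))$ under the first and $0.135(1+g(1,-1))$ under the second.

On the random DAG of Theorem 2, the two expected regrets of any learned rule thus average at least $0.135(1-\operatorname{TV}(P,P'))$. Conditioning on $s\ge s_0$ changes this by $o(1)$. Some DAG and some ordering attain at least the average. Adding the Bayes error $0.09$ proves the first claim. A uniformly consistent estimator of the competence matrices would distinguish $P$ from $P'$, which proves the second. ∎
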